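# Random shifts bound the active sets of nonconvex programs with many constraints

Claude

*Autonomous unpublished manuscript*

Smoothing and active set methods handle many constraints efficiently when few of them are nearly active at a time. We show that independent random shifts of the right-hand sides enforce this at all feasible points of a ball at once. Suppose that $m$ constraints have gradients of norm at most one on the unit ball of $\mathbb R^n$, and shift each by an exponential variable of mean $6h$, where $0<h\le1$. Count the sets of constraints that are simultaneously within $h$ of being active at some feasible point of the ball. Their expected number is at most $\exp(1+3/h^2)$ for affine constraints, $e(n+1)^{13/h^2}$ for possibly nonconvex quadratic constraints, and $e(1+4/h)^n$ in general. No bound depends on $m$, and the first does not depend on $n$. The first two exponents are sharp up to constant factors. For feasible regions inside the ball, these results bound the number of constraint derivatives used in each step of the spline smoothing homotopy method. They also give a randomized algorithm that globally minimizes any quadratic function on the ball under such quadratic constraints, up to a constraint violation $\delta$, in quasi-polynomial time for every fixed $\delta>0$.

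**Keywords:** nonconvex programming; active set; random perturbation; spline smoothing; homotopy method; quadratically constrained quadratic programming

**AMS Subject Classifications:** 90C30; 90C26; 90C20; 52B05

## 1. Introduction

Our subject is the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad g_j(x)\le0,\quad j=1,\dots,m, \tag{1}$$

where $x\in\mathbb R^n$ and $m$ is large. For a vector $b\in\mathbb R^m$ of shifts, the shifted program is

$$\min f(x)\quad\text{s.t.}\quad z_j(x):=g_j(x)+b_j\le0,\quad j=1,\dots,m. \tag{2}$$

Let $\Omega$ and $\Omega_b$ be the two feasible regions, $B$ the closed Euclidean unit ball, and $[m]=\{1,\dots,m\}$. Fix a tolerance $h>0$. The *nearly active set* at $x\in\Omega_b$ is $A_h(x)=\{j: z_j(x)\ge-h\}$. Put

$$\mathcal F=\{J\subset[m]: J\subset A_h(x)\text{ for some }x\in\Omega_b\cap B\},\qquad N=|\mathcal F|,\qquad K=\max_{J\in\mathcal F}|J|,$$

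with $K=0$ if $\mathcal F$ is empty. Every active set at a point of $\Omega_b\cap B$ belongs to $\mathcal F$. For affine constraints, $N$ therefore bounds the number of faces of $\Omega_b$ that meet $B$.

The combined homotopy interior point method [1] solves linear systems of order $n+m+1$. The aggregate constraint homotopy [2] reduces the order to $n+2$, but still differentiates every constraint. Dong, Yu and Zhao [3] replaced the aggregate function by a cubic spline from [4], which depends only on the constraints whose values are close to the largest one. They attribute the speed of their spline smoothing homotopy (SSH) to this property. They give no bound on the number of constraints involved, and for the unshifted problem it can be $m$.

Random perturbations are known to shorten pivoting paths. Spielman and Teng [5] proved this for the simplex method, and sharper bounds appear in [6,7]. Perturbations of the right-hand sides alone are studied in [8,9], and the Lasso path in [10]. These results concern one path in a convex problem, and their bounds grow with the dimension. The smoothed number of all faces of a convex hull has been estimated in fixed dimension [11]. Miller, Peng and Xu [12] showed that, after exponential shifts, few members of a fixed list of numbers are close to its maximum. In our setting, this controls one point $x$ chosen in advance.

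The number of active constraints also governs global optimization. Systems of $k$ quadratic constraints can be treated in polynomial time for fixed $k$ [13–15]. Bienstock and Michalka [16] minimize a quadratic function over a ball and a polyhedron in time polynomial in the number of faces that meet the ball. Quasi-polynomial approximation schemes for polynomial constraints are known when the variable ranges over the convex hull of an explicit list of points [17]. A Euclidean ball is not of this form.

We bound $N$ and $K$ under the normalization $|\nabla g_j|\le1$ on $B$ and $h\le 1$. For independent exponential shifts of mean $6h$, and for several other distributions, Theorem 4.3 gives the following.

| Constraints | Bound on $\mathbb EN$ | Bound on $\mathbb EK$ |
|---|---|---|
| affine | $\exp(1+3/h^2)$ | $O(h^{-2})$ |
| quadratic, convex or not | $e(n+1)^{13/h^2}$ | $O(h^{-2}\log(2n))$ |
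| arbitrary | $e(1+4/h)^n$ | $O(n\log(2/h))$ |

The last row follows from a covering argument. The first two rows are the main result. They do not involve the objective, so they apply to every KKT point and every feasible path in $B$, even if the objective is chosen after the shifts.

We draw two consequences. When $\Omega\subset B$ and the shifts are nonnegative, bounds of the same order hold for the constraints used by the SSH method (Theorem 4.5). For quadratic $f$ and $g_j$, we obtain a quasi-polynomial global algorithm on $B$ that violates the constraints by at most a fixed $\delta$ (Corollary 5.3). Its objective error can be exponentially small, and $f$ need not be normalized. We know of no earlier algorithm with this guarantee for an unrestricted number of quadratic constraints.

The proof reveals the shifts one at a time and weights each candidate set by the minimum of a strongly convex function over the points that realize it. The total weight is almost a supermartingale. Such potentials, and branching on the mistakes of a predictor, come from online learning [18,19]. In particular, the use of matrix entropy to obtain a factor $\log n$ is as in [19].

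Section 2 collects the tools, and Section 3 proves the counting inequality. Section 4 applies it to nonconvex constraints and to the SSH method. Section 5 contains the global procedure, examples of sharpness, and remarks.

## 2. Flat shifts and strongly convex potentials

The only property of the shifts that we use is a slowly decreasing upper tail.

**Definition 1** A real random variable $b$ is *$h$-flat* (for $m$ constraints) if, for every $u\in\mathbb R$,

$$\Pr(b>u)+\frac1m\le\frac65\Big(\Pr(b>u+h)+\frac1m\Big). \tag{3}$$

Adding a constant to $b$ preserves this property.

**Lemma 2.1** *The following variables are $h$-flat:*

(a) *an exponential variable of mean at least $6h$;*

(b) *a normal variable of standard deviation at least $6h(1+\sqrt{2\ln m})$;*

(c) *$hG$, where $T=\lceil6\ln(5m)\rceil$, $G\in\{0,\dots,T\}$, and $\Pr(G\ge i)=(5/6)^i$ for $0\le i\le T$.*

*Proof* (a) We have $\Pr(b>u)\le e^{1/6}\Pr(b>u+h)$ and $e^{1/6}<6/5$.

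(b) Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and put $v_0=\sqrt{2\ln m}$. The hazard rate $\varphi/\bar\Phi$ is increasing and is at most $1+v_0$ at $v_0$. For $v>v_0$ we have $m\varphi(v)\le1$. Hence $\varphi/(\bar\Phi+1/m)\le1+v_0$ everywhere. The logarithm of $\Pr(b>u)+1/m$ thus decreases by at most $1/6$ when $u$ increases by $h$.

(c) Increasing $u$ by $h$ multiplies $\Pr(hG>u)$ by at least $5/6$, except when this probability drops from $(5/6)^T$ to zero. In that case (3) follows from $(5/6)^T\le1/(5m)$. □

**Lemma 2.2** *Let $b$ be $h$-flat, $c\in\mathbb R$, and $\zeta=(b+c)/h$. Put $d_1=\max\{\zeta,0\}$ and $d_2=\operatorname{dist}(\zeta,[-1,0])$. Then*

(a) $\mathbb E\big[e^{-3d_1^2}+e^{-3d_2^2}\big]\le1+1/m$;

(b) $\Pr(\zeta\le1)+\Pr(-2<\zeta\le1)\le1+1/m$.

*Proof* Write $\pi(a)=\Pr(\zeta>a)+1/m$, so that $\pi(a-1)\le1.2\,\pi(a)$. Then

$$\Pr(-2<\zeta\le1)=\pi(-2)-\pi(1)\le(1.2^3-1)\pi(1)=0.728\,\pi(1).$$

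The left side of (b) is therefore at most $1-(\pi(1)-1/m)+0.728\,\pi(1)\le1+1/m$.

For (a), let $\psi=e^{-3d_1^2}+e^{-3d_2^2}-1$. There are three ranges.

- If $\zeta>1$, then $\psi\le2e^{-3}-1<-0.9$.
- If $-2<\zeta\le1$, then $\psi\le1$.
- If $-i-2<\zeta\le-i-1$ for an integer $i\ge1$, then $\psi\le e^{-3i^2}$. This event has probability at most $0.2\,\pi(-i-1)\le0.2\cdot1.2^{i+2}\pi(1)$.

Since $\sum_{i\ge1}0.2\cdot1.2^{i+2}e^{-3i^2}<0.02$, we obtain

$$\mathbb E\psi\le0.75\,\pi(1)-0.9\big(\pi(1)-1/m\big)\le1/m.\qquad\square$$

**Definition 2** Let $Y$ be a nonempty compact convex set in a finite-dimensional normed space. A *potential* on $Y$ is a continuous function $R:Y\to\mathbb R$ such that

$$R(\alpha y+(1-\alpha)y')\le\alpha R(y)+(1-\alpha)R(y')-\tfrac12\alpha(1-\alpha)\|y-y'\|^2 \tag{4}$$

for all $y,y'\in Y$ and $\alpha\in[0,1]$. We write $\operatorname{osc}R=\max_YR-\min_YR$.

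**Lemma 2.3** *Let $C\subset Y$ be nonempty, closed and convex. Then $R$ has a unique minimizer $y_C$ on $C$, and*

$$R(y)\ge R(y_C)+\tfrac12\|y-y_C\|^2\qquad(y\in C).$$

*Proof* Take a minimizer $y_C$ as $y'$ in (4). The left side is at least $R(y_C)$. Subtract $R(y_C)$, divide by $\alpha$, and let $\alpha\to0$. The resulting inequality also gives uniqueness. □

On $B$, the function $|x|^2/2$ is a potential for the Euclidean norm. We need one more example. Let $\mathcal D$ be the set of positive semidefinite symmetric matrices of order $n+1$ and trace one. Denote the trace norm by $\|\cdot\|_1$.

**Lemma 2.4** *The function $R(W)=\operatorname{tr}(W\ln W)$ is a potential on $\mathcal D$ for the trace norm, with oscillation $\ln(n+1)$.*

*Proof* Its range is $[-\ln(n+1),0]$. The quantum Pinsker inequality [20] states that

$$D(W\|V):=\operatorname{tr}W(\ln W-\ln V)\ge\tfrac12\|W-V\|_1^2\qquad(W,V\in\mathcal D).$$

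For $0<\alpha<1$ and $V=\alpha W+(1-\alpha)W'$, it gives

$$\alpha R(W)+(1-\alpha)R(W')-R(V)=\alpha D(W\|V)+(1-\alpha)D(W'\|V)\ge\tfrac12\alpha(1-\alpha)\|W-W'\|_1^2.\qquad\square$$

The next result is used only in Section 5.

**Theorem 2.5** (Grigoriev and Pasechnik [14]) *Consider $k\ge1$ polynomials of degree at most two in $n$ variables, with rational coefficients of total bit length $\ell$. In time $(2n)^{O(k)}\operatorname{poly}(\ell)$, one can compute a finite set of points that meets every connected component of their common real zero set.*

The points are given by real univariate representations. The sign of another rational quadratic polynomial at such a point can be found in time polynomial in the sizes of the representation and the polynomial [21].

## 3. Counting nearly active sets

We first treat affine constraints in an arbitrary normed space.

**Theorem 3.1** *Let $R$ be a potential on $Y$. Let $a_1,\dots,a_m$ be affine functions with $|a_j(y)-a_j(y')|\le L\|y-y'\|$, where $L>0$. Let $b_1,\dots,b_m$ be independent and $h$-flat. For $J\subset[m]$, put*

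$$Y_J=\{y\in Y:\ a_j(y)+b_j\le0\text{ for all }j\in[m],\quad a_j(y)+b_j\ge-h\text{ for all }j\in J\}.$$

*Then*

$$\mathbb E\,\big|\{J\subset[m]:Y_J\ne\emptyset\}\big|\le\exp\Big(1+\frac{6L^2\operatorname{osc}R}{h^2}\Big). \tag{5}$$

*Proof* Put $\beta=6L^2/h^2$. Give each closed convex set $C\subset Y$ the weight

$$w(C)=\exp\big(-\beta\min_CR\big),\qquad w(\emptyset)=0.$$

For $0\le i\le m$ and $J\subset[i]$, define $Y_J^i$ in the same way as $Y_J$, using only the first $i$ constraints. Let

$$S_i=\sum_{J\subset[i]}w(Y_J^i).$$

Thus $S_0=w(Y)$. By compactness, each summand is an upper semicontinuous function of $(b_1,\dots,b_i)$, and hence is measurable.

Fix $i\ge1$ and condition on $b_1,\dots,b_{i-1}$. Each set $C=Y_J^{i-1}$ gives rise to two sets at stage $i$:

$$C_1=Y_J^i=C\cap\{a_i+b_i\le0\},\qquad C_2=Y_{J\cup\{i\}}^i=C\cap\{-h\le a_i+b_i\le0\}.$$

If $C$ is empty, so are both of these. Otherwise its minimizer $y_C$ is determined by $b_1,\dots,b_{i-1}$. Lemma 2.2 therefore applies conditionally to

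$$\zeta=\frac{a_i(y_C)+b_i}{h}.$$

Let $d_1,d_2$ be as in that lemma, and let $\nu\in\{1,2\}$. Every $y\in C_\nu$ satisfies $|a_i(y)-a_i(y_C)|\ge hd_\nu$, so $\|y-y_C\|\ge hd_\nu/L$. Lemma 2.3 gives

$$R(y)\ge R(y_C)+\frac{h^2d_\nu^2}{2L^2}\qquad(y\in C_\nu).$$

Hence $w(C_\nu)\le w(C)e^{-3d_\nu^2}$, which also holds if $C_\nu$ is empty. By Lemma 2.2(a), the conditional expectation of $w(C_1)+w(C_2)$ is at most $(1+1/m)w(C)$. Summing over $J$ yields

$$\mathbb E[S_i\mid b_1,\dots,b_{i-1}]\le(1+1/m)S_{i-1}.$$

It follows that $\mathbb ES_m\le e\cdot\exp(-\beta\min_YR)$. Each nonempty $Y_J$ contributes at least $\exp(-\beta\max_YR)$ to $S_m$. This proves (5). □

Without an affine representation, we use a finite net. The next proposition is a version of the single-point estimate of [12], summed over the net.

**Proposition 3.2** *Let $b_1,\dots,b_m$ be independent and $h$-flat. Suppose that there are points $x^1,\dots,x^P\in B$ such that every $x\in B$ satisfies $\max_j|g_j(x)-g_j(x^\nu)|<h$ for some $\nu$. Then $\mathbb EN\le eP$.*

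*Proof* Let $J\subset A_h(x)$ with $x\in\Omega_b\cap B$, and choose $\nu$ for this $x$. The numbers $\zeta_j=z_j(x^\nu)/h$ satisfy $\zeta_j\le1$ for all $j$, and $\zeta_j>-2$ for $j\in J$. For fixed $\nu$, the number of sets $J$ satisfying these conditions is

$$\prod_{j=1}^m\big(\mathbf 1\{\zeta_j\le1\}+\mathbf 1\{-2<\zeta_j\le1\}\big).$$

Its expectation is at most $(1+1/m)^m\le e$, by independence and Lemma 2.2(b). Now sum over $\nu$. □

## 4. Nonconvex constraints and the homotopy path

We work under the following assumptions.

(A1) Each $g_j$ is continuously differentiable on $\mathbb R^n$, and $|\nabla g_j|\le1$ on $B$.

(A2) $0<h\le1$, and $b_1,\dots,b_m$ are independent and $h$-flat.

Any other ball can be reduced to $B$ by a change of variables, and (A1) can then be met by scaling each constraint. The tolerance $h$ is measured after this scaling.

**Proposition 4.1** *If (A1) and (A2) hold and all $g_j$ are affine, then $\mathbb EN\le\exp(1+3/h^2)$.*

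*Proof* Apply Theorem 3.1 with $Y=B$, $R(x)=|x|^2/2$ and $L=1$. □

**Proposition 4.2** *If (A1) and (A2) hold and all $g_j$ have degree at most two, then $\mathbb EN\le e(n+1)^{13/h^2}$.*

*Proof* Write $g_j(x)=c_j+v_j^Tx+x^TQ_jx$ with $Q_j$ symmetric. Since $v_j=\nabla g_j(0)$ and $4Q_jx=\nabla g_j(x)-\nabla g_j(-x)$, assumption (A1) gives $|v_j|\le1$ and $\|Q_j\|_{\rm op}\le1/2$.

Take $Y=B\times\mathcal D$, with

$$\|(x,W)\|^2=|x|^2+\|W\|_1^2,\qquad R(x,W)=\tfrac12|x|^2+\operatorname{tr}(W\ln W).$$

By Lemma 2.4, $R$ is a potential with oscillation $\frac12+\ln(n+1)$. The affine functions

$$a_j(x,W)=c_j+v_j^Tx+\operatorname{tr}\big(\operatorname{diag}(Q_j,0)\,W\big)$$

have Lipschitz constant at most $\sqrt{5/4}$ in this norm.

For $x\in B$, the block diagonal matrix $W(x)=\operatorname{diag}(xx^T,1-|x|^2)$ belongs to $\mathcal D$, and $a_j(x,W(x))=g_j(x)$. Thus $J\in\mathcal F$ implies $Y_J\ne\emptyset$. Theorem 3.1 gives

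$$\mathbb EN\le\exp\Big(1+\frac{7.5}{h^2}\Big(\frac12+\ln(n+1)\Big)\Big).$$

The claim follows because $3.75\le5.5\ln2$. □

We can now state the main theorem.

**Theorem 4.3** *Assume (A1) and (A2). Let $M$ be the smallest applicable number in the list*

$$\exp(1+3/h^2)\quad\text{(affine constraints)},$$
$$e(n+1)^{13/h^2}\quad\text{(constraints of degree at most two)},$$
$$e(1+4/h)^n\quad\text{(arbitrary constraints)}.$$

*Then $\mathbb EN\le M$ and $\mathbb EK\le\log_2(M+1)$. For $0<p<1$, with probability at least $1-p$, every point of $\Omega_b\cap B$ has at most $\log_2(M/p)$ nearly active constraints.*

*Proof* The first two bounds on $\mathbb EN$ are Propositions 4.1 and 4.2. The ball $B$ has an $h/2$-net with at most $(1+4/h)^n$ points, so the third follows from (A1) and Proposition 3.2.

The family $\mathcal F$ is closed under taking subsets. Hence $2^K\le\max\{N,1\}$. Jensen's inequality gives the bound on $\mathbb EK$, and Markov's inequality gives the last assertion. □

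We turn to the SSH method. Order the entries of $z\in\mathbb R^m$ as $z_{(1)}\ge\dots\ge z_{(m)}$. For $\varepsilon>0$, the cubic spline of [3,4] can be written as

$$s(z;\varepsilon)=z_{(1)}+\sum_{l=1}^{m-1}\frac{1}{3l(l+1)\varepsilon^2}\Big(\varepsilon-\sum_{r=1}^l\big(z_{(r)}-z_{(l+1)}\big)\Big)_+^3. \tag{6}$$

Put $\hat g(x,t)=s(z(x);\theta t)$, where $\theta>0$. Given $\lambda^0>0$ and $x^0$ with $\hat g(x^0,1)<0$, the SSH map for (2) is

$$H(x,\lambda,t)=\begin{pmatrix}(1-t)\big(\nabla f(x)+\lambda\nabla_x\hat g(x,t)\big)+t(x-x^0)\\[2pt] \lambda\hat g(x,t)-t\lambda^0\hat g(x^0,1)\end{pmatrix},\qquad\lambda>0,\quad 0<t\le1. \tag{7}$$

For the rest of this section we also assume the following.

(A3) $f$ and the $g_j$ are twice continuously differentiable, $\Omega\subset B$, all $b_j\ge0$, and $\theta\le h/2$.

Write $z_{\max}(x)=\max_jz_j(x)$ and

$$I(x)=\{j:z_j(x)\ge z_{\max}(x)-h/2\}.$$

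**Proposition 4.4** *Under (A3), every zero of $H$ has $x\in\Omega_b$. Evaluating $H$ and its Jacobian at $(x,\lambda,t)$ requires derivatives of $g_j$ only for $j\in I(x)$.*

*Proof* At a zero, the second row of (7) gives $\hat g(x,t)<0$. Formula (6) then gives $z_{\max}(x)<0$.

The $l$th term in (6) vanishes if $z_{(l+1)}\le z_{(1)}-\varepsilon$. Entries below $z_{(1)}-\varepsilon$ can therefore be deleted without changing $s$. For $j\notin I(x)$ we have $z_j(x)<z_{\max}(x)-\theta t$, and this strict inequality persists near $(x,t)$. On that neighbourhood, $\hat g$ equals the spline formed from the constraints in $I(x)$. □

**Theorem 4.5** *Assume (A1)–(A3), and let $M$ be as in Theorem 4.3. The expected number of sets contained in some $I(x)$, $x\in\Omega_b$, is at most $3M/h$.*

*Consequently, for $0<p<1$, the following holds with probability at least $1-p$, simultaneously for all objectives and starting points. Each evaluation of $H$ and its Jacobian at a feasible point, and in particular on the homotopy path, requires derivatives of at most*

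$$\log_2\frac{3M}{hp}$$

*constraints.*

*Proof* Since $b\ge0$, we have $\Omega_b\subset B$. Thus $z_{\max}\ge0$ on the unit sphere, for otherwise some point outside $B$ would be feasible. By (A1), $z_{\max}$ is $1$-Lipschitz on $B$. Hence $-1\le z_{\max}\le0$ on $\Omega_b$.

For $x\in\Omega_b$, choose the integer $i\in[0,2/h]$ with

$$-(i+1)h/2<z_{\max}(x)\le-ih/2.$$

Then $z_j(x)+ih/2\le0$ for all $j$, and $z_j(x)+ih/2>-h$ for $j\in I(x)$. So every subset of $I(x)$ belongs to the family $\mathcal F$ of the constraints $g_j+ih/2$. Theorem 4.3 applies to these constraints with the same $M$, and there are at most $3/h$ values of $i$. This proves the first assertion.

The second follows from Markov's inequality and Proposition 4.4, because $I(x)$ has $2^{|I(x)|}$ subsets. □

If (2) satisfies the convergence hypotheses of [3, Theorem 4.5] and $\theta$ is small enough, the path leads to a KKT point of (2). This point is feasible for (1) and satisfies its stationarity equation exactly. Every constraint with a positive multiplier has $g_j(x)=-b_j$. With the shifts of Lemma 2.1(c), all these slacks are at most $h\lceil6\ln(5m)\rceil$.

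## 5. A global procedure and examples

### 5.1. The enumeration procedure

In this subsection, $f$ and the $g_j$ are polynomials of degree at most two with rational coefficients. The tolerance $h$ is rational, and each shift takes finitely many rational values. Let $\ell\ge m+n$ bound the total bit length of these data for every outcome. We use (A1) and (A2), but not (A3).

For a rational number $v$, put

$$P(v)=\{x:\ z_j(x)\le0\ (j\in[m]),\quad |x|^2\le1,\quad f(x)\le v\}.$$

The next observation is standard in real algebraic geometry [21]. Together with the enumeration of faces, it follows the approach of [16].

**Proposition 5.1** *Suppose that $P(v)\ne\emptyset$. There are $J\in\mathcal F$ and a subset $\mathcal E$ of the two equations $|x|^2=1$, $f(x)=v$, such that $P(v)$ contains a connected component of the solution set of*

$$z_j(x)=0\quad(j\in J),\qquad\text{together with }\mathcal E. \tag{8}$$

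*Proof* Choose a point of $P(v)$ whose set of tight inequalities is maximal under inclusion. Let (8) consist of the corresponding equations, and let $V$ be its solution set. Then $J\in\mathcal F$.

The set $V\cap P(v)$ is nonempty and closed in $V$. By maximality, all other inequalities are strict at each of its points, so it is also open in $V$. It is therefore a union of connected components of $V$. □

**Algorithm 5.1** (enumeration of active sets, with accuracy $2^{-\tau}$)

*Step 0.* Form a family $\mathcal G$ of index sets.

- For affine constraints, take $\mathcal G=\mathcal F$. Generate it from the empty set by adding one index at a time and testing membership.
- For quadratic constraints, take all subsets of $[m]$ with at most $k=\lceil\log_2(2M)\rceil$ elements.

*Step 1 (test of a level $v$).* For each $J\in\mathcal G$ and each $\mathcal E$, compute points meeting all components of (8). For affine constraints, first eliminate the linear equations. Return any computed point that lies in $P(v)$. If there is none, report that $P(v)$ is empty.

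*Step 2.* Let $F$ be one plus the sum of the absolute values of the coefficients of $f$. Test $v=F$, and report infeasibility if no point is returned. Otherwise bisect $[-F,F]$, using Step 1, until the interval has length at most $2^{-\tau}$. Output the last point found.

Call a run *successful* if it correctly reports that $\Omega_b\cap B$ is empty, or outputs $x\in\Omega_b\cap B$ with

$$f(x)\le\min_{\Omega_b\cap B}f+2^{-\tau}.$$

The output point is algebraic and is represented as in Theorem 2.5.

**Theorem 5.2** *Under the assumptions of this subsection, the following hold.*

(a) *For affine constraints, Algorithm 5.1 is always successful. Its expected running time is $e^{3/h^2}\operatorname{poly}(\ell,\tau)$.*

(b) *For quadratic constraints, it is successful with probability at least $1/2$. Its running time is*

$$(2mn)^{O(h^{-2}\log(2n))}\operatorname{poly}(\ell,\tau),$$

*and every point it returns is feasible.*

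*Proof* If $\mathcal F\subset\mathcal G$, Proposition 5.1 shows that every test in Step 1 is correct. Since $|f|<F$ on $B$, the run is then successful. It makes $O(\ell+\tau)$ tests.

(a) To test whether $J\in\mathcal F$, minimize $|x|^2$ over the polyhedron defined by $z_j\le0$ for all $j$ and $z_j\ge-h$ for $j\in J$. Compare the minimum with one. This convex quadratic program can be solved exactly in polynomial time [22].

Since $\mathcal F$ is closed under subsets, Step 0 needs at most $1+mN$ such tests. After the linear equations are eliminated, (8) has at most two quadratic equations. By Theorem 2.5, each system is then handled in polynomial time. The total time is $(1+N)\operatorname{poly}(\ell,\tau)$, and Proposition 4.1 applies.

(b) By Theorem 4.3, $K\le k$ with probability at least $1/2$. In that event $\mathcal F\subset\mathcal G$. There are at most $4(m+1)^k$ systems (8), each with at most $k+2$ equations, and $k=O(h^{-2}\log(2n))$. Theorem 2.5 gives the time bound. Feasibility is checked in Step 1. □

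Choosing the shifts inside the algorithm gives a result for arbitrary, unperturbed data.

**Corollary 5.3** *Let $f,g_1,\dots,g_m$ be rational polynomials of degree at most two. Assume (A1) and $\Omega\cap B\ne\emptyset$, and let $\delta\in(0,1]$ be rational. With probability at least $1/2$, a randomized algorithm finds $x\in B$ such that*

$$g_j(x)\le\delta\quad(j\in[m]),\qquad f(x)\le\min_{\Omega\cap B}f+2^{-\tau}.$$

*Its running time is*

$$\exp\!\big(O(\delta^{-2}\log^2(2m)\log(2n)\log(2mn))\big)$$

*times a polynomial in $\tau$ and the input length. If the constraints are affine, it always succeeds, and its expected time is $\exp(O(\delta^{-2}\log^2(2m)))$ times such a polynomial.*

*Proof* Put $h=\delta/T$ and $b_j=hG_j-\delta$, with $T$ and independent $G_j$ as in Lemma 2.1(c). These shifts are $h$-flat and lie in $[-\delta,0]$. Hence

$$\Omega\subset\Omega_b\subset\{x:g_j(x)\le\delta\text{ for all }j\}.$$

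Apply Theorem 5.2. □

### 5.2. Examples

The first two examples show that the exponents in Propositions 4.1 and 4.2 have the correct order. In both, the shifts are exponential with mean $\sigma=6h$. Thus $b_j^2$ has mean $2\sigma^2$ and variance $20\sigma^4$.

*Example 5.4 (affine constraints).* Let $\sigma\le1/2$, $m=n=\lfloor1/(4\sigma^2)\rfloor$ and $g_j(x)=x_j$. By Markov's inequality, $|b|\le1$ with probability at least $1/2$. All constraints are then active at $x=-b\in B$. Hence

$$\mathbb EK=\Omega(h^{-2}),\qquad \mathbb EN\ge2^{m-1}.$$

*Example 5.5 (quadratic constraints).* Take integers $q\ge64$ and $r$ with $\log_2q\le r\le q/10$. By [23], there is a list $\Xi$ of at most $8q^2$ vectors in $\{\pm1\}^q$ such that a uniformly chosen $\xi\in\Xi$ has unbiased, four-wise independent coordinates. For $u\in\mathbb R^q$,

$$\mathbb E(\xi^Tu)^2=|u|^2,\qquad\mathbb E(\xi^Tu)^4\le3|u|^4.$$

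Hölder's inequality gives $\mathbb E|\xi^Tu|\ge|u|/\sqrt3$. The left side is the support function of the compact convex set

$$\big\{\mathbb E[\mu(\xi)\xi]:\ \mu:\Xi\to[-1,1]\big\}.$$

This set therefore contains the ball of radius $1/\sqrt3$.

Introduce $n=|\Xi|2^r$ variables $x_{\xi,w}$, indexed by $\xi\in\Xi$ and $w\in\{\pm1\}^r$. The $m=qr$ constraints are

$$g_{ij}(x)=\frac12\sum_{\xi,w}\xi_iw_j\,x_{\xi,w}^2,\qquad i\in[q],\quad j\in[r].$$

They satisfy (A1). Suppose that every column $b_{\cdot j}=(b_{1j},\dots,b_{qj})$ of shifts has $|b_{\cdot j}|^2\le1/12$. Choose $\mu_j$ with $\mathbb E[\mu_j(\xi)\xi]=-2b_{\cdot j}$, and set

$$x_{\xi,w}^2=\frac1{|\Xi|}\prod_{j=1}^r\frac{1+\mu_j(\xi)w_j}{2}.$$

Then $|x|=1$ and $g_{ij}(x)=-b_{ij}$ for all $i,j$. So all $qr$ constraints are active at $x$.

Now take $\sigma^2=1/(48q)$. By Chebyshev's inequality, each column fails the condition with probability at most $5/q$. All columns satisfy it with probability at least $1/2$. Since $\log_2n\le3+3r$, we obtain

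$$\mathbb EK=\Omega(h^{-2}\log n),\qquad\mathbb EN\ge n^{\Omega(1/h^2)}.$$

The last example shows that smoothness alone cannot replace the quadratic structure.

*Example 5.6 (smooth constraints).* Let $1/(8h)$ be a positive integer, and put $m=\lfloor n/\log_2(1+1/(8h))\rfloor$, with $n$ large enough that $m\ge1$. A maximal $1/2$-separated set $V\subset B$ has at least $2^n$ points. Hence there is a map $y$ from $V$ onto $\{0,h,2h,\dots,1/8\}^m$.

Fix a smooth radial bump $\phi$, supported in $|x|<1/4$, with $\phi(0)=1$ and $|\nabla\phi|\le8$. Define

$$g_j(x)=-\sum_{v\in V}y_j(v)\,\phi(x-v).$$

The supports are disjoint. Thus (A1) holds, and the derivatives of each order have operator norms bounded independently of $n$.

For every $b\in[0,1/8]^m$, some $v\in V$ satisfies $0\le y_j(v)-b_j<h$ for all $j$. At this point all constraints are nearly active, so $K=m$. Exponential shifts of mean $6h$ lie in this cube with probability at least $1-me^{-1/(48h)}$.

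### 5.3. Remarks

(1) Examples 5.4 and 5.5 also apply to shifts chosen by any other rule. If $|b_j|\le\delta$, take $n=\lfloor\delta^{-2}\rfloor$ in the first and $q=\lfloor1/(12\delta^2)\rfloor$ in the second. No rule can then guarantee fewer than order $\delta^{-2}$, respectively $\delta^{-2}\log n$, simultaneously active constraints. The shifts of Lemma 2.1(c) attain these orders up to a factor $O(\log^2(2m))$.

(2) General smooth constraints admit a local bound that is independent of the dimension. Suppose that the $\nabla g_j$ are $\Lambda$-Lipschitz, and fix a ball in $B$ of radius $\rho=\sqrt{h/(2\Lambda)}$. There each $g_j$ differs from its linearization by at most $h/4$. Apply Theorem 3.1 to the linearizations minus $h/4$. The expected number of sets contained in some $A_{h/2}(x)$, for feasible $x$ in this ball, is at most $\exp(1+3/(2\Lambda h))$.

(3) The power $\delta^{-2}$ in Corollary 5.3 is unlikely to be improvable. For a graph on $n$ vertices, maximize $\sum_{uv}(x_u-x_v)^2$ over its edges subject to $\pm x_u\le n^{-1/2}$, and take $\delta=\gamma n^{-1/2}$. By convexity, the output can be rounded to a vertex of the enlarged box without loss. This approximates the maximum cut within a factor $(1+\gamma)^2$, apart from the negligible objective error. A running time $2^{o(\delta^{-2})}$ times a polynomial would thus give a $2^{o(n)}$ approximation scheme for Max-Cut, contrary to the gap exponential time hypothesis [24].

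(4) Theorem 4.5 bounds the number of constraint derivatives per step and the number of distinct index sets. It does not bound the length of the homotopy path, and the values of all $m$ constraints are still used to find $I(x)$. The constants have not been optimized, and Algorithm 5.1 is a theoretical procedure. We do not know whether $\mathbb EK$ is polynomial in $1/h$ and $\log n$ for cubic constraints satisfying (A1).
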